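\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\TS}{\textsc{TensorSketch}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Xe}{\mathcal{X}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp Error Exponents for Tensor Interpolative Decomposition Using TensorSketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
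\maketitle

\begin{abstract}
Malik and Becker (Adv.\ Comput.\ Math.\ 46, 2020) use \TS{} to reduce an $N$-way CP tensor from $R$ terms to $K$ terms. For constant success probability, their guarantee requires a sketch dimension $L$ of order $3^NK^2$, and their error bound contains the square root of the number of tensor entries. We show that either exponential can be removed from the analysis of their algorithm, but not both. If $L$ is subexponential in $N$, an explicit $2\times\cdots\times2$ tensor forces an error factor $2^{N/2-o(N)}$. Conversely, if $L$ is a prime or a power of two, then $L/\log^2L\gtrsim NK^2$ already gives the factor $2^{N/2}$ times a polynomial in $R$, for all mode sizes. No finite factor is possible with $L=o(K^2+NK)$. Finally, for $L=e^{\tau N+o(N)}$ with $\tau>0$ and subexponential $R$, we determine the exact exponential rate of the worst-case error factor.
\end{abstract}

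\section{Introduction}

Computations with tensors in CP format tend to increase the number of rank-1 terms, so this number has to be reduced repeatedly. The tensor interpolative decomposition (ID) of \citet{biagioni} does so by keeping a few of the terms and reweighting them. \citet{malik} proposed to select the terms using \TS{}, and proved a performance guarantee for the resulting algorithm. That guarantee is exponential in the tensor order $N$ in two places: the required sketch dimension and the error bound. In this paper, we ask how far these two quantities can be improved when the algorithm is left unchanged. Below, $L$ is the sketch dimension, $R$ and $K$ are the numbers of input and output terms, and the success probability is a constant. Our contributions are as follows:
\begin{itemize}
\item We construct a tensor on which the algorithm loses a factor $2^{N/2-o(N)}$ whenever $L$ is subexponential in $N$.
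\item We prove a matching upper bound. It replaces the requirement $L\gtrsim 3^NK^2$ by $L/\log^2L\gtrsim NK^2$ when $L$ is a prime or a power of two. We know of no earlier lower bound on the smallest singular value of \TS{} on an arbitrary subspace that holds with $L$ polynomial in $N$.
\item We show that exact recovery of rank-$K$ inputs requires $L\gtrsim K^2+NK$, and that $L\gtrsim NK^2$ is sufficient.
\item For $R=e^{o(N)}$, we find the worst-case error exponent at every exponential growth rate of $L$. It is given by the best constants in the Khintchine inequality for Steinhaus variables.
\end{itemize}

\subsection{Tensors and Notation}

We identify a tensor of size $I_1\times\cdots\times I_N$ with a vector of length $\tilde I=\prod_nI_n$. A \emph{CP tensor with $R$ terms} is a sum $\Xe=\sum_{r=1}^R\lambda_r\Xe^{(r)}$, where each $\Xe^{(r)}$ is an outer product of $N$ real unit vectors. Its \emph{term matrix} $M\in\Rb^{\tilde I\times R}$ has columns $\lambda_r\Xe^{(r)}$. Thus $\Xe=M\mathbf 1$, where $\mathbf 1$ is the vector of ones.

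We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\F$ for the Frobenius norm. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$, and the condition number by $\kappa$. The matrix $M_{:j}$ consists of the columns of $M$ listed in $j$, and $I^{(K)}$ is the $K\times K$ identity. We let $[n]=\{1,\dots,n\}$, and write $\avg$ for the average over a finite set. Logarithms are natural, and $\gamma=0.577\ldots$ is Euler's constant. Euler's totient function is denoted by $\varphi$. Note that $\varphi(L)\ge L/2$ when $L$ is a prime or a power of two, and that $L/\varphi(L)=O(\log\log L)$ in general.

\subsection{Interpolative Decomposition}

Throughout the paper, $1\le K<\min(L,R,\tilde I)$.

\subsubsection{Matrix Interpolative Decomposition}

A matrix ID expresses all columns of a matrix approximately in terms of $K$ of them.

\begin{fact}[\citealp{gu,martinsson}]\label{fact:id}
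Given $Y\in\Rb^{L\times R}$, the strongly rank-revealing QR decomposition yields a list $j$ of $K$ distinct column indices and a matrix $P\in\Rb^{K\times R}$ such that
\begin{enumerate}[(i)]
\item $P_{:j}=I^{(K)}$, and all entries of $P$ have magnitude at most $2$;
\item $\|Y_{:j}P-Y\|\le\rho\,\sigma_{K+1}(Y)$, where $\rho=\sqrt{4K(R-K)+1}$.
\end{enumerate}
\end{fact}

We use nothing about the matrix ID beyond (i) and (ii).

\subsubsection{Tensor Interpolative Decomposition}

Algorithm~\ref{alg} is the method we study, and Fact~\ref{fact:mb} is its known guarantee.

\begin{algorithm}[htb]
\caption{\TS{} tensor ID \citep{malik}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} CP tensor $\Xe$ with term matrix $M$, integers $K$ and $L$
\STATE Form $Y=TM$, where $T\in\Rb^{L\times\tilde I}$ is a \TS{} (Section~\ref{sec:ts})
\STATE Find $j$ and $P$ for $Y$ as in Fact~\ref{fact:id}
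\STATE {\bfseries Return} the $K$-term tensor $\hat\Xe=M_{:j}P\mathbf 1$
\end{algorithmic}
\end{algorithm}

\begin{fact}[Proposition 2 of \citealp{malik}]\label{fact:mb}
If $\beta>1$ and $2(2+3^N)\beta K^2\le L<\tilde I$, then with probability at least $1-1/\beta$,
\[
\|\hat\Xe-\Xe\|_\F=O\Big(\sigma_{K+1}(M)\,R\sqrt{KR\tilde I}\Big).
\]
\end{fact}

We call $\|\hat\Xe-\Xe\|_\F/\sigma_{K+1}(M)$ the \emph{error factor}.

\subsection{Basics of \TS{}}\label{sec:ts}

For $n\in[N]$ and $i\in[I_n]$, draw $h_n(i)$ uniformly from $\Zb_L$ and $s_n(i)$ uniformly from $\{\pm1\}$. As in \citet{malik}, all of these variables are independent. The \TS{} matrix $T$ \citep{pagh,pham} has one nonzero entry in each column. In column $(i_1,\dots,i_N)$, it equals $\prod_ns_n(i_n)$ and lies in row $\sum_nh_n(i_n)\bmod L$. Two distinct columns use the same row with probability $1/L$, and $\Eb\|Tx\|^2=\|x\|^2$ for all $x$.

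We will work in the Fourier domain. To a tensor $x\in\Cb^{\tilde I}$ we associate the multilinear form
\[
x(z)=\sum_{i_1,\dots,i_N}x_{i_1\cdots i_N}\,z_{1,i_1}\cdots z_{N,i_N}
\]
in $D=\sum_nI_n$ variables. With $\zeta=e^{2\pi\ii/L}$, the definition of $T$ gives
\begin{equation}\label{eq:dft}
\sum_{l\in\Zb_L}(Tx)_l\,\zeta^{\omega l}=x\Big(\big(s_n(i)\zeta^{\omega h_n(i)}\big)_{n,i}\Big)\qquad(\omega\in\Zb_L).
\end{equation}
Let $q=\operatorname{lcm}(2,L)$, and let $\mu_q$ be the group of $q$th roots of unity. The variables $z_{n,i}=s_n(i)\zeta^{h_n(i)}$ are independent and uniform on $\mu_q$. The $\varphi(q)=\varphi(L)$ units $\omega\in\Zb_q^\times$ are odd, and they are distinct modulo $L$. For such $\omega$, the right-hand side of \eqref{eq:dft} equals $x(z^\omega)$, where the power is taken entrywise. Parseval's identity therefore gives
\begin{equation}\label{eq:units}
\|Tx\|^2\ge\frac{\varphi(L)}{L}\avg_{\omega\in\Zb_q^\times}|x(z^\omega)|^2.
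\end{equation}

\section{Other Related Work}

The factor $3^N$ in Fact~\ref{fact:mb} comes from the variance bound of \citet{avron}. \citet{sharma} lower that bound to $2^N$ for a variant of \TS{} with complex signs. \citet[Appendix A.3]{ahle} show that an exponential dependence on $N$ is unavoidable for \TS{} as a norm-preserving map. These results do not give a guarantee for Algorithm~\ref{alg} below the exponential threshold. Other sketches, such as the recursive sketch of \citet{ahle} and the tensor train sketch of \citet{cazeaux}, embed subspaces at a cost polynomial in $N$. Our lower bounds concern \TS{} and do not apply to them.

The work closest to our upper bound is that of \citet{camano}. They show that many algorithms only need an isotropic sketch with a lower bound on the smallest singular value, which they call a subspace injection. Their Theorem~5.2 treats Khatri--Rao sketches with suitable continuous factors. It gives an injection with $O(K)$ rows, at the price of a singular value bound that is exponentially small in $N$. \citet{beretta} give two-sided bounds for Khatri--Rao sketches with $2^{O(N)}K\log^{N+1}K$ rows. Both papers rely on the rows being independent, as does the small-ball method of \citet{km}. In \eqref{eq:units}, by contrast, any one of the points $z^\omega$ determines all the others. Our main technical step is a small-ball method for these dependent points.

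\citet{meyer} prove exponential query lower bounds from the fact that random Kronecker vectors are nearly orthogonal to fixed ones. They also show that zero testing with Kronecker queries is hard over small alphabets, using factors with two nonzero entries. Our examples exploit the same two effects. The term $K^2$ in our lower bound on $L$ is the birthday obstruction known for \textsc{CountSketch} \citep{nelson}. Further tools are credited where they are used.

\section{Tensor ID with a Small Sketch}\label{sec:small}

Proposition~\ref{prop:lower} shows that the factor $\sqrt{\tilde I}$ in Fact~\ref{fact:mb} is nearly attained when the sketch is small. It is proved in Section~\ref{sec:pf-lower}.

\begin{proposition}[Lower bound on the error]\label{prop:lower}
Let $K\le2^{N-1}$ and $\eta\in(0,1)$. There is a $2\times\cdots\times2$ CP tensor with $R$ terms and $\sigma_{K+1}(M)>0$ for which the output of Algorithm~\ref{alg} satisfies
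\[
\|\hat\Xe-\Xe\|_\F\ge\sigma_{K+1}(M)\,\frac{2^{N/2}}{8\sqrt K}\,\exp\Big(-\pi\sqrt{\tfrac16N\log(L/\eta)}\Big)
\]
with probability at least $1-\eta-K^2/(2L)$. The bound remains true for any other weights on the $K$ selected terms.
\end{proposition}

The next two results show that no tensor is essentially worse than this one, even when $L$ is only about $NK^2$. They are proved in Section~\ref{sec:pf-upper}. In all statements, $C\ge1$ is a sufficiently large absolute constant.

\begin{proposition}[Matching upper bound]\label{prop:upper}
Let $\beta>1$, and suppose that
\begin{equation}\label{eq:cond}
\varphi(L)\ge C\beta NK^2\log^2(eL).
\end{equation}
Then, for every CP tensor with $R$ terms, the output of Algorithm~\ref{alg} satisfies
\[
\|\hat\Xe-\Xe\|_\F\le C\,\sigma_{K+1}(M)\,R\sqrt{\beta KR\,L/\varphi(L)}\;2^{N/2}
\]
with probability at least $1-1/\beta$.
\end{proposition}

\begin{proposition}[Conditioning]\label{prop:cond}
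Let $\beta>1$, suppose that \eqref{eq:cond} holds, and let $U\in\Rb^{\tilde I\times K}$ have orthonormal columns. With probability at least $1-1/\beta$,
\[
\sigma_K(TU)\ge\frac1C\sqrt{\varphi(L)/L}\;2^{-N/2}
\qquad\text{and}\qquad
\kappa(TU)\le C\sqrt{\beta K\,L/\varphi(L)}\;2^{N/2}.
\]
\end{proposition}

\begin{remark}
If all $I_n\ge2$, then $2^N\le\tilde I$. For $L$ a prime or a power of two, Proposition~\ref{prop:upper} thus gives the conclusion of Fact~\ref{fact:mb} up to a factor $O(\sqrt\beta)$, with $3^N$ replaced by $N\log^2(eL)$ in the hypothesis. If all $I_n\ge3$, the conclusion also improves exponentially.
\end{remark}

Any error bound proportional to $\sigma_{K+1}(M)$ implies $\hat\Xe=\Xe$ when $\rank M=K$. This limits how far \eqref{eq:cond} can be weakened. The following result is proved in Section~\ref{sec:pf-exact}.

\begin{proposition}[Exact recovery]\label{prop:exact}\leavevmode
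\begin{enumerate}[(i)]
\item If $\rank M=K$, then Algorithm~\ref{alg} returns $\hat\Xe=\Xe$ with probability at least $1-N(K^2+K)/(2L)$.
\item Consider any rule, possibly randomized, that sees only $T$ and $TM$ and returns a vector $w$ with at most $K$ nonzero entries. There is a CP tensor with $R=2K$ terms and $\rank M=K$ for which
\[
\Pb(Mw\ne\Xe)\ge\frac12\Big(1-\exp\Big(-\frac{K(K+N-1)}{6L}\Big)\Big).
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Algorithm~\ref{alg} is a rule of the kind in (ii). A failure probability of at most $1/\beta\le1/4$ therefore requires $L\ge\beta K(K+N-1)/17$. So \eqref{eq:cond} is optimal up to logarithmic factors when either $N$ or $K$ is bounded. When both grow, a gap of order $\min(N,K)$ remains.
\end{remark}

\section{Extending the Results to Exponential Sketch Dimensions}\label{sec:large}

We now determine how the error factor falls as $L$ grows. A \emph{Steinhaus variable} is uniform on the complex unit circle. Let $\xi$ be such a variable, and let $g$ be a standard complex Gaussian variable. For $\theta\in(0,1]$, put
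\[
m_2(\theta)=\Eb\Big|\frac{1+\xi}{\sqrt2}\Big|^{2\theta}=\frac{\Gamma(1+2\theta)}{2^\theta\,\Gamma(1+\theta)^2},
\qquad
m_\infty(\theta)=\Eb|g|^{2\theta}=\Gamma(1+\theta),
\]
and let $m=\min(m_2,m_\infty)$. For $\tau\ge0$, define
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\sup_{0<\theta\le1}\frac{-\log m(\theta)-(1-\theta)\tau}{2\theta}.
\end{equation}
The function $\Phi$ is continuous, convex and nonincreasing. It starts at $\Phi(0)=\frac12\log2$, and it vanishes exactly when $\tau\ge1-\gamma$. These properties and the two results below are proved in Section~\ref{sec:pf-trade}.

\begin{proposition}[Sketch dimension versus error]\label{prop:trade}\leavevmode
\begin{enumerate}[(i)]
\item Let $\beta>1$ and $\tau\ge0$, and suppose that $\varphi(L)\ge\beta K^2e^{\tau N+C\sqrt N}\log^2(eL)$. For every CP tensor with $R$ terms, with probability at least $1-1/\beta$,
\[
\|\hat\Xe-\Xe\|_\F\le\sigma_{K+1}(M)\,R\sqrt{\beta KR\,L/\varphi(L)}\;e^{\Phi(\tau)N+C\sqrt N}.
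\]
\item Let $K\le2^{N-1}$, $\eta\in(0,1)$ and $\theta\in(0,1]$. For suitable mode sizes, there is a CP tensor with $R$ terms and $\sigma_{K+1}(M)>0$ for which, with probability at least $1-\eta-K^2/(2L)$,
\[
\|\hat\Xe-\Xe\|_\F\ge\frac{\sigma_{K+1}(M)}{8\sqrt K}\Big(\frac{\eta}{2L^{1-\theta}m(\theta)^N}\Big)^{1/(2\theta)}.
\]
\end{enumerate}
\end{proposition}

Let $\mathcal E(N,K,R,L)$ be the infimum of all $B$ such that
\[
\Pb\big(\|\hat\Xe-\Xe\|_\F\le B\,\sigma_{K+1}(M)\big)\ge\tfrac34
\]
for every $N$-way CP tensor with $R$ terms, whatever its mode sizes.

\begin{corollary}[Exact error exponent]\label{cor}
Let $K$, $R$ and $L$ depend on $N$. Suppose that $\log R=o(N)$, that $(\log L)/N\to\tau\in[0,\infty)$, and that \eqref{eq:cond} holds with $\beta=4$. Then
\[
\lim_{N\to\infty}\frac1N\log\mathcal E(N,K,R,L)=\Phi(\tau).
\]
\end{corollary}

When $\tau>0$, condition \eqref{eq:cond} holds automatically for large $N$. In the setting of Corollary~\ref{cor}, the error factor is subexponential if and only if $e^\tau\ge e^{1-\gamma}=1.526\ldots$.

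\section{Complexity Analysis}

Suppose that the $N$ factor matrices of $\Xe$ have $Z$ nonzero entries in total. Forming $Y$ with the fast Fourier transform costs $O(Z+NRL\log L)$, and the matrix ID costs $O(LR^2)$ \citep{malik}. Fix $\beta$, and let $L$ be the smallest power of two that satisfies \eqref{eq:cond}. Up to logarithmic factors, the total cost is then $O(Z+NK^2R(N+R))$. With the sketch dimension in Fact~\ref{fact:mb}, the cost is exponential in $N$. Table~\ref{tab} collects the guarantees.

\begin{table}[htb]
\centering
\caption{Guarantees for Algorithm~\ref{alg} with success probability $3/4$. Polynomial factors in $R$ are omitted from the error. In the third row, $L$ is a prime or a power of two. The last two rows assume $R=e^{o(N)}$.}\label{tab}
\vskip 0.05in
\begin{tabular}{lll}
\toprule
Source & Sketch dimension & Worst-case error factor\\
\midrule
\citet{malik} & $\Theta(3^NK^2)$ & $O(\tilde I^{1/2})$\\
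Proposition~\ref{prop:exact} ($R=2K$) & $o(K^2+NK)$ & infinite\\
Propositions~\ref{prop:lower} and \ref{prop:upper} & $\Theta(NK^2\log^2(2NK))$ & $O(2^{N/2})$, base $2$ is sharp\\
Corollary~\ref{cor} & $e^{\tau N+o(N)}$, $\tau>0$ & $e^{\Phi(\tau)N+o(N)}$\\
Corollary~\ref{cor} & $e^{(1-\gamma)N+o(N)}$ & $e^{o(N)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:pf-lower}

For $I\ge2$, let $x_I$ be the $I\times\cdots\times I$ tensor whose entries all equal $I^{-N/2}$. It has rank one and unit norm. The sketch usually shrinks $x_I$, while it preserves the norm of a coordinate tensor. Lemma~\ref{lem:trap} turns this into an input on which the algorithm discards $x_I$.

\begin{lemma}\label{lem:trap}
Let $K\le2^{N-1}$ and $\varepsilon>0$, and suppose that $\Pb(\|Tx_I\|>\varepsilon)\le\eta$. There is an $I\times\cdots\times I$ CP tensor with $R$ terms and $\sigma_{K+1}(M)>0$ with the following property. With probability at least $1-\eta-K^2/(2L)$, every linear combination of the selected terms has distance at least $\sigma_{K+1}(M)/(8\sqrt K\varepsilon)$ from $\Xe$.
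\end{lemma}

\begin{proof}
Let $y_1,\dots,y_K$ be distinct coordinate tensors, and put $\alpha=5\sqrt K\varepsilon$. Let the terms of $\Xe$ be $\alpha y_1,\dots,\alpha y_K$ and $R-K$ copies of $x_I/(R-K)$. The distance from $x_I$ to the span of the $y_k$ is $(1-K/I^N)^{1/2}\ge1/\sqrt2$. Hence $M$ has rank $K+1$. It is also within spectral distance $\alpha$ of a rank-1 matrix, so $0<\sigma_{K+1}(M)\le\alpha$.

With probability at least $1-\eta-K^2/(2L)$, we have $\|Tx_I\|\le\varepsilon$ and the vectors $Ty_k$ are orthonormal. Assume this event. Setting the last $R-K$ columns of $Y$ to zero shows that $\sigma_{K+1}(Y)\le\varepsilon/\sqrt{R-K}$.

Suppose that some $\alpha y_k$ is not selected. Take the inner product of $Ty_k$ with the $k$th column of $Y-Y_{:j}P$. The selected copies of $Tx_I/(R-K)$ contribute at most $2\varepsilon$ in magnitude, and the other selected columns contribute nothing. Fact~\ref{fact:id} then gives
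\[
\alpha-2\varepsilon\le\rho\,\sigma_{K+1}(Y)\le\sqrt{4K+1}\,\varepsilon,
\]
which contradicts the choice of $\alpha$. So the selected terms are exactly $\alpha y_1,\dots,\alpha y_K$. The distance from $\Xe$ to their span is at least $1/\sqrt2\ge\alpha/(8\sqrt K\varepsilon)$.
\end{proof}

We bound $\|Tx_I\|$ through a fractional moment, a standard device for sums like the partition function in the random energy model of \citet{derrida}.

\begin{lemma}\label{lem:moment}
Let $\theta\in(0,1]$. Then $\Eb\|Tx_2\|^{2\theta}\le L^{1-\theta}m_2(\theta)^N$. For all sufficiently large $I$, we also have $\Eb\|Tx_I\|^{2\theta}\le2L^{1-\theta}m_\infty(\theta)^N$.
\end{lemma}

\begin{proof}
By \eqref{eq:dft}, Parseval's identity, subadditivity of $t\mapsto t^\theta$, and independence of the modes,
\begin{equation}\label{eq:frac}
\Eb\|Tx_I\|^{2\theta}\le L^{-\theta}\sum_{\omega\in\Zb_L}\bigg(\Eb\Big|\frac1{\sqrt I}\sum_{i\in[I]}s_1(i)\zeta^{\omega h_1(i)}\Big|^{2\theta}\bigg)^N.
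\end{equation}
For each $\omega$, the $I$ summands are independent and uniform on $\mu_d$ for some even $d$.

For $I=2$, the inner expectation is therefore the average of $(1-\cos u)^\theta$ over $e^{\ii u}\in\mu_d$. Expand
\[
(1-\cos u)^\theta=1-\sum_{k\ge1}c_k\cos^ku,
\]
where the $c_k$ are nonnegative and summable. The function $\cos^ku$ has nonnegative Fourier coefficients, so its average over $\mu_d$ is at least its average over the circle. The inner expectation is thus at most $m_2(\theta)$.

As $I\to\infty$, the normalized sum converges in law to a standard Gaussian variable, which is complex if $d\ge4$ and real if $d=2$. Its fourth moment stays bounded, so the moment of order $2\theta$ converges as well. In the complex case, the limit is $m_\infty(\theta)$. In the real case, concavity gives $\Eb|g_1|^{2\theta}\le\Eb((g_1^2+g_2^2)/2)^\theta=m_\infty(\theta)$, where $g_1,g_2$ are independent standard real Gaussians. The sum in \eqref{eq:frac} is finite, so the second claim follows.
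\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Define $\theta>0$ by $\pi^2\theta^2N/6=\log(L/\eta)$, and let
\[
\varepsilon=2^{-N/2}e^{\pi^2\theta N/6}=2^{-N/2}\exp\Big(\pi\sqrt{\tfrac16N\log(L/\eta)}\Big).
\]
By Lemma~\ref{lem:trap}, it is enough to show that $\Pb(\|Tx_2\|>\varepsilon)\le\eta$. If $\theta>1$, then $\|Tx_2\|\le\|x_2\|_1=2^{N/2}\le\varepsilon$ always holds. If $\theta\le1$, the product formula for $\Gamma$ gives
\[
2^\theta m_2(\theta)=\prod_{k\ge1}\Big(1+\frac{\theta^2}{k(k+2\theta)}\Big)\le e^{\pi^2\theta^2/6}.
\]
Lemma~\ref{lem:moment} and Markov's inequality now yield
\[
\Pb(\|Tx_2\|>\varepsilon)\le L\,m_2(\theta)^N\varepsilon^{-2\theta}\le Le^{-\pi^2\theta^2N/6}=\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Propositions~\ref{prop:upper} and \ref{prop:cond}}\label{sec:pf-upper}

In this section, $z$ is uniform on $\mu_q^D$, averages over $\omega$ run over $\Zb_q^\times$, and $\ell=\log(eL)$. For $j\in\Zb_q$, we write $|j|$ for the distance from $j$ to the nearest multiple of $q$.

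The Gram matrix of the sketch can have exponentially large variance. We bound it from below by an average of normalized rank-1 matrices, whose variance is only linear in $N$ (Lemmas~\ref{lem:curve} and \ref{lem:var}). This reduces the problem to a small-ball estimate at a single frequency (Lemma~\ref{lem:transfer}). We prove that estimate with the sharp base in Lemmas~\ref{lem:stein}--\ref{lem:inject}, and then pass to the ID error in Lemma~\ref{lem:error}.

We need two published inequalities. Fact~\ref{fact:konig} is also summarized in Section~1.1 of \citet{chasapis}.

\begin{fact}[\citealp{kk,konig}]\label{fact:konig}
Let $\xi_i$ be independent Steinhaus variables, and let $b_i\in\Cb$. For $\theta\in(0,1]$,
\[
\Eb\Big|\sum_ib_i\xi_i\Big|^{2\theta}\ge m(\theta)\Big(\sum_i|b_i|^2\Big)^\theta.
\]
\end{fact}

\begin{fact}[Theorem 3.5 of \citealp{pinelis}]\label{fact:pinelis}
Let $d_i$ be independent mean-zero random vectors in a Hilbert space, with $\|d_i\|\le b_i$ almost surely. For $\delta>0$,
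\[
\Pb\Big(\Big\|\sum_id_i\Big\|\ge\delta\Big)\le2\exp\Big(-\frac{\delta^2}{2\sum_ib_i^2}\Big).
\]
\end{fact}

For $y\in\Cb^K$, define
\[
H(y)=\frac{yy^*}{1+\|y\|^2}.
\]
The key observation is that $H$ maps any circle in a complex line to a curve of bounded length.

\begin{lemma}\label{lem:curve}
Let $a,b\in\Cb^K$ and $G(w)=H(a+wb)$. For $j\in\Zb_q$, put $\hat G(j)=\avg_{w\in\mu_q}G(w)w^{-j}$. Then, for $j\ne0$,
\[
\|\hat G(j)\|_\F^2\le\frac{13}{|j|^2}\avg_{w\in\mu_q}\tr G(w).
\]
\end{lemma}

\begin{proof}
We may assume that $b\ne0$. In $\Cb^{K+1}$, let $\tilde a=(1,a)$, $\tilde b=(0,b)$ and $\tilde y(u)=\tilde a+e^{\ii u}\tilde b$. The matrix $G(e^{\ii u})$ is a block of the orthogonal projector $\Pi(u)$ onto $\tilde y(u)$. The length $\Lambda$ of the closed curve $u\mapsto G(e^{\ii u})$, measured in the Frobenius norm, is therefore at most that of $\Pi$.

Let $A=(\|\tilde a\|^2\|\tilde b\|^2-|\tilde a^*\tilde b|^2)^{1/2}>0$. The Gram determinant of $\tilde y$ and its derivative $\tilde y'$ equals $A^2$ for all $u$. So the component of $\tilde y'$ orthogonal to $\tilde y$ has norm $A/\|\tilde y\|\le\|b\|$, and
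\[
\|\Pi'(u)\|_\F=\frac{\sqrt2A}{\|\tilde y(u)\|^2}.
\]
Since $\|\tilde y\|\ge1$, this gives $\Lambda\le2\sqrt2\pi\|b\|$. We can also integrate exactly:
\[
\int_0^{2\pi}\frac{du}{\|\tilde y(u)\|^2}
=\frac{2\pi}{\sqrt{(\|\tilde a\|^2+\|\tilde b\|^2)^2-4|\tilde a^*\tilde b|^2}}\le\frac\pi A.
\]
Hence $\Lambda\le\sqrt2\pi$. Together, the two bounds give $\Lambda^2\le8\pi^2\min(\|b\|^2,\frac14)$.

For each $w$, one of the vectors $a\pm wb$ has norm at least $\|b\|$. Since $q$ is even,
\[
\avg_{w\in\mu_q}\tr G(w)\ge\frac{\|b\|^2}{2(1+\|b\|^2)}\ge\frac25\min\Big(\|b\|^2,\frac14\Big)\ge\frac{\Lambda^2}{20\pi^2}.
\]
Finally,
\[
\frac{4|j|}{q}\|\hat G(j)\|_\F\le|e^{2\pi\ii j/q}-1|\,\|\hat G(j)\|_\F\le\avg_{w\in\mu_q}\|G(e^{2\pi\ii/q}w)-G(w)\|_\F\le\frac\Lambda q.
\]
The claim follows because $20\pi^2/16<13$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $x_1,\dots,x_K\in\Cb^{\tilde I}$, $y(z)=(x_1(z),\dots,x_K(z))^\top$ and $F(z)=H(y(z))$. Then
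\[
\Eb\Big\|\avg_\omega F(z^\omega)-\Eb F\Big\|_\F^2\le\frac{104\,N\ell^2}{\varphi(L)}\,\Eb\tr F.
\]
\end{lemma}

\begin{proof}
Expand $F(z)=\sum_{k\in\Zb_q^D}\hat F(k)z^k$ in the characters $z^k=\prod_{n,i}z_{n,i}^{k_{n,i}}$. By Parseval's identity, the left-hand side equals $\sum_{k\ne0}V(k)$, where
\[
V(k)=\Big\|\avg_\omega\hat F(\omega k)\Big\|_\F^2.
\]

Fix a mode $n$ and a set $S\subseteq[I_n]$, and put $k_S=\sum_{i\in S}k_{n,i}\in\Zb_q$. Let $G_z(w)$ be the value of $F$ after the variables $z_{n,i}$ with $i\in S$ have been multiplied by $w$. By multilinearity, $G_z$ has the form in Lemma~\ref{lem:curve}. Moreover, $\hat G_z(j)=\sum_{k:\,k_S=j}\hat F(k)z^k$. Averaging Lemma~\ref{lem:curve} over $z$ gives
\[
\sum_{k:\,k_S=j}\|\hat F(k)\|_\F^2\le\frac{13}{|j|^2}\,\Eb\tr F\qquad(j\ne0).
\]
Since $\sum_{j\ne0}1/|j|\le2(1+\log(q/2))\le2\ell$, it follows that
\begin{equation}\label{eq:energy}
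\sum_k|k_S|\,\|\hat F(k)\|_\F^2\le26\,\ell\,\Eb\tr F.
\end{equation}

Suppose that $j\in\Zb_q$ has additive order $d>1$. For a uniform unit $\omega$, the product $\omega j$ is uniform on the $\varphi(d)$ elements of order $d$. These are nonzero multiples of $q/d$, so
\begin{equation}\label{eq:orbit}
\avg_\omega\frac1{|\omega j|}\le\frac{d}{q\,\varphi(d)}\,2\ell\le\frac{2\ell}{\varphi(L)}.
\end{equation}
The last step uses $d/\varphi(d)\le q/\varphi(q)$, which holds because $d$ divides $q$. When $k_S\ne0$, the Cauchy--Schwarz inequality gives
\[
V(k)\le\Big(\avg_\omega\frac1{|\omega k_S|}\Big)\Big(\avg_\omega|\omega k_S|\,\|\hat F(\omega k)\|_\F^2\Big).
\]
Multiplication by $\omega$ permutes the vectors $k$ with $k_S\ne0$. Summing over these vectors and using \eqref{eq:energy} and \eqref{eq:orbit}, we obtain
\begin{equation}\label{eq:oneS}
\sum_{k:\,k_S\ne0}V(k)\le\frac{52\,\ell^2}{\varphi(L)}\,\Eb\tr F.
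\end{equation}

Every $k\ne0$ has an entry $k_{n,i}\ne0$. Adding $i$ to $S$, or removing it, changes $k_S$. So $k_S\ne0$ for at least half of the sets $S\subseteq[I_n]$. Averaging \eqref{eq:oneS} over $S$, summing over $n$, and multiplying by $2$ completes the proof.
\end{proof}

The next lemma changes basis so that $\Eb F$ is a multiple of the identity. This normalization is the scatter equation of \citet{kent}, and is a regularized form of the transform of \citet{forster}.

\begin{lemma}\label{lem:transfer}
Let $t>0$ and $p\in(0,1]$. Suppose that $\Eb\min(1,t|x(z)|^2)\ge p$ for every unit vector $x\in\Cb^{\tilde I}$. If $U\in\Rb^{\tilde I\times K}$ has orthonormal columns, then
\[
\Pb\Big(\sigma_K(TU)^2<\frac{\varphi(L)}L\cdot\frac p{8t}\Big)\le\frac{1664\,NK^2\ell^2}{p\,\varphi(L)}.
\]
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_K$ be the columns of $U$, let $v=v(z)=(u_1(z),\dots,u_K(z))^\top$, and put $\nu=p/(4K)$. For a unit vector $c\in\Cb^K$, the hypothesis applies to $c^*v=(U\bar c)(z)$. On positive definite Hermitian matrices, consider
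\[
\Psi(Q)=\Eb\log(1+v^*Qv)-\nu\log\det Q.
\]
If $c$ is a leading unit eigenvector of $Q$, concavity of the logarithm gives
\[
\log(1+v^*Qv)\ge\min(1,t|c^*v|^2)\log(1+\sigma_1(Q)/t).
\]
Also, $\det Q\le\sigma_1(Q)^K/\kappa(Q)$. Hence
\[
\Psi(Q)\ge p\log(1+\sigma_1(Q)/t)-\frac p4\log\sigma_1(Q)+\nu\log\kappa(Q).
\]
The sublevel sets of $\Psi$ are therefore compact, and a minimizer $Q$ exists. The gradient vanishes there:
\begin{equation}\label{eq:scatter}
\Eb\frac{vv^*}{1+v^*Qv}=\nu Q^{-1}.
\end{equation}
Put $F(z)=H(Q^{1/2}v(z))$. Then $\Eb F=\nu I^{(K)}$ and $\Eb\tr F=p/4$.

If $v^*Qv>1$, then $\tr F>1/2$. Thus $\Pb(v^*Qv>1)\le p/2$. For every unit vector $c$, \eqref{eq:scatter} now gives
\begin{equation}\label{eq:Qinv}
\nu\,c^*Q^{-1}c\ge\frac1{2t}\,\Eb\big[\min(1,t|c^*v|^2)\,1_{\{v^*Qv\le1\}}\big]\ge\frac p{4t}.
\end{equation}

By Lemma~\ref{lem:var} and Markov's inequality, $\avg_\omega F(z^\omega)\succeq\frac\nu2I^{(K)}$ except with probability at most
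\[
\frac4{\nu^2}\cdot\frac{104\,N\ell^2\,\nu K}{\varphi(L)}=\frac{1664\,NK^2\ell^2}{p\,\varphi(L)}.
\]
Outside this exceptional event, $H(y)\preceq yy^*$ and \eqref{eq:Qinv} imply
\[
\avg_\omega v(z^\omega)v(z^\omega)^*\succeq\frac\nu2Q^{-1}\succeq\frac p{8t}I^{(K)}.
\]
The claim follows from \eqref{eq:units}.
\end{proof}

It remains to verify the hypothesis of Lemma~\ref{lem:transfer}. A \emph{Steinhaus norm} is a random variable $r=\|\sum_i\xi_ia_i\|$. Here the $\xi_i$ are independent Steinhaus variables, and the $a_i$ are finitely many fixed vectors in some $\Cb^d$ with $\sum_i\|a_i\|^2=1$.

\begin{lemma}\label{lem:stein}
Every Steinhaus norm $r$ has the following properties:
\begin{enumerate}[(i)]
\item $\Eb r^2=1$ and $\Eb r^4\le2$;
\item $\Pb(r\le\varepsilon)\le6\varepsilon$ for all $\varepsilon>0$;
\item $\Eb r^{2\theta}\ge m(\theta)$ for $\theta\in(0,1]$, and $\Eb\log r^2\ge-\log2$.
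\end{enumerate}
In particular, $\Eb\log^4r$ is bounded by an absolute constant.
\end{lemma}

\begin{proof}
We have $r^2=1+\sum_{i\ne k}\bar\xi_i\xi_k\,a_i^*a_k$. So $\Eb r^2=1$ and $\Eb r^4=1+\sum_{i\ne k}|a_i^*a_k|^2\le2$, which is (i).

For (ii), we first show that scalars $b_i$ with $\sum_i|b_i|^2=1$ satisfy
\begin{equation}\label{eq:scalarball}
\Pb\Big(\Big|\sum_ib_i\xi_i\Big|\le\varepsilon\Big)\le2\varepsilon.
\end{equation}
We may assume that $\varepsilon<1/2$. If some $|b_i|\ge1/2$, condition on the other variables. The event then confines $b_i\xi_i$ to an arc of diameter at most $2\varepsilon$, which has probability at most $\arcsin(2\varepsilon)/\pi\le\varepsilon$.

Suppose instead that all $|b_i|<1/2$. The real part of the sum has characteristic function $\prod_iJ_0(|b_i|u)$, where $J_0$ is the Bessel function. The standard bounds $0\le J_0(u)\le e^{-u^2/4}$ for $|u|\le1$, and $|J_0(u)|\le\sqrt{2/(\pi|u|)}$, show that $|J_0(u)|\le(1+u^2)^{-1/4}$ for all $u$. By concavity, $\log(1+|b_i|^2u^2)\ge4|b_i|^2\log(1+u^2/4)$. The characteristic function is therefore bounded in magnitude by $(1+u^2/4)^{-1}$. By Fourier inversion, the real part has a density bounded by $1$. This proves \eqref{eq:scalarball}.

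For vectors, let $g$ be an independent standard complex Gaussian vector. Put $b_i=g^*a_i$, $X=\sum_ib_i\xi_i$ and $s^2=\sum_i|b_i|^2$. Given the $\xi_i$, the variable $|X|^2$ is distributed as $r^2$ times a standard exponential variable. The variable $s^2$ is a convex combination of possibly dependent standard exponential variables. Jensen's inequality thus gives $\Eb s^{-1}\le\sqrt\pi$ and $\Eb s^{2\theta}\ge\Gamma(1+\theta)$. Applying \eqref{eq:scalarball} conditionally on $g$, we get
\[
(1-e^{-1})\,\Pb(r\le\varepsilon)\le\Pb(|X|\le\varepsilon)\le2\varepsilon\,\Eb s^{-1}\le2\sqrt\pi\,\varepsilon.
\]
This proves (ii). Together, (i) and (ii) bound $\Eb\log^4r$.

In the same way, Fact~\ref{fact:konig} gives
\[
\Gamma(1+\theta)\,\Eb r^{2\theta}=\Eb|X|^{2\theta}\ge m(\theta)\,\Eb s^{2\theta}\ge m(\theta)\,\Gamma(1+\theta).
\]
As $\theta\to0$, we have $m(\theta)^{1/\theta}\to\min(\frac12,e^{-\gamma})=\frac12$ and $(\Eb r^{2\theta})^{1/\theta}\to\exp(\Eb\log r^2)$. This proves (iii).
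\end{proof}

A \emph{Steinhaus sequence} is a sequence $r_1,\dots,r_N$, adapted to a filtration $(\Fc_n)$, such that the conditional law of each $r_n$ given $\Fc_{n-1}$ is that of a Steinhaus norm. We call a pair $(t,p)$, with $t>0$ and $p\in(0,1]$, \emph{admissible} if every Steinhaus sequence satisfies
\[
\Eb\min\Big(1,\;t\prod_{n=1}^Nr_n^2\Big)\ge p.
\]

\begin{lemma}\label{lem:base2}
There is an absolute constant $p_0>0$ such that $(2^N,p_0)$ is admissible.
\end{lemma}

\begin{proof}
Put $X_n=\log(2r_n^2)$ and $e_n=\Eb[X_n\mid\Fc_{n-1}]$. By Lemma~\ref{lem:stein}, $e_n\ge0$, and the conditional fourth moment of $X_n$ is bounded by an absolute constant. The Paley--Zygmund inequality gives $\Pb(r_n^2\ge3/4\mid\Fc_{n-1})\ge1/32$. Hence $\Eb[X_n^2\mid\Fc_{n-1}]\ge c$, where $c=\log^2(3/2)/32$.

Take independent random signs $\epsilon_n$, independent of $\Fc_N$, and let $X_n'=X_n-e_n+\epsilon_ne_n\le X_n$. These are martingale differences for the filtration enlarged by the signs. They have the same second moments as the $X_n$, and bounded fourth moments. Their sum $S$ thus satisfies $\Eb S=0$ and $\Eb S^2\ge cN$. Burkholder's inequality gives $\Eb S^4=O(N^2)$. By H\"older's inequality,
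\[
\frac{(\Eb S^2)^{3/2}}{(\Eb S^4)^{1/2}}\le\Eb|S|=2\,\Eb\big[S\,1_{\{S>0\}}\big]\le2\sqrt{\Eb S^2\;\Pb(S>0)}.
\]
So $\Pb(S>0)\ge(\Eb S^2)^2/(4\Eb S^4)\ge p_0$ for an absolute constant $p_0>0$. When $S>0$, we have $2^N\prod_nr_n^2\ge e^S>1$.
\end{proof}

We now pass from Steinhaus variables to roots of unity.

\begin{lemma}\label{lem:inject}
Let $(t,p)$ be admissible, let $\beta>1$, and suppose that $\varphi(L)\ge7000\,\beta NK^2\ell^2/p$. If $U\in\Rb^{\tilde I\times K}$ has orthonormal columns, then
\[
\sigma_K(TU)^2\ge\frac{\varphi(L)}L\cdot\frac p{64t}
\]
with probability at least $1-1/(2\beta)$.
\end{lemma}

\begin{proof}
Let $\xi_{n,i}=z_{n,i}e^{\ii u_{n,i}}$, where the $u_{n,i}$ are uniform on $[-\pi/q,\pi/q]$ and independent of each other and of $z$. The $\xi_{n,i}$ are independent Steinhaus variables. Each difference $\xi_{n,i}-z_{n,i}$ has mean zero and magnitude at most $\pi/L$. Let $\Fc_n$ be generated by the variables of the first $n$ modes.

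Fix a unit tensor $x$. Let $x^{(n)}$ be the tensor obtained by contracting its first $n$ modes with the vectors $(z_{1,i})_i,\dots,(z_{n,i})_i$. Thus $x^{(0)}=x$ and $x^{(N)}=x(z)$. Let $a_{n,i}$, $i\in[I_n]$, be the slices of $x^{(n-1)}/\|x^{(n-1)}\|$ along its first remaining mode. If $x^{(n-1)}=0$, use any fixed vectors with $\sum_i\|a_{n,i}\|^2=1$ instead. Put
\[
\tilde r_n=\Big\|\sum_iz_{n,i}a_{n,i}\Big\|,\qquad
r_n=\Big\|\sum_i\xi_{n,i}a_{n,i}\Big\|,\qquad
\Delta_n=\min\Big(1,\frac{|\tilde r_n-r_n|}{r_n}\Big).
\]
Then $(r_n)$ is a Steinhaus sequence, and
\begin{equation}\label{eq:couple}
|x(z)|=\prod_n\tilde r_n\ge\prod_nr_n(1-\Delta_n)\ge\Big(1-\sum_n\Delta_n\Big)\prod_nr_n.
\end{equation}

Let $\delta=5\sqrt\ell/L$. Fact~\ref{fact:pinelis}, applied conditionally on $\Fc_{n-1}$, gives $\Pb(|\tilde r_n-r_n|>\delta)\le2e^{-\ell}\le1/L$. We use Lemma~\ref{lem:stein}(ii) in the following integral for $s\ge1/L$:
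\[
\Eb\Delta_n\le\frac1L+\int_0^1\Pb(r_n<\delta/s)\,ds\le\frac2L+6\delta\log L\le\frac{32\,\ell^2}L.
\]
Hence $\Pb(\sum_n\Delta_n>1/2)\le64N\ell^2/L\le p/2$. By \eqref{eq:couple} and admissibility,
\[
\Eb\min(1,4t|x(z)|^2)\ge p/2.
\]
Now apply Lemma~\ref{lem:transfer} with $4t$ and $p/2$. The failure probability is at most $3328/(7000\beta)\le1/(2\beta)$.
\end{proof}

The last lemma adapts the error splitting used by \citet{woolfe} and \citet{malik}. As in \citet{camano}, isotropy takes the place of a bound on $\|T\|$.

\begin{lemma}\label{lem:error}
Let the columns of $U$ be $K$ leading left singular vectors of $M$. Let $\beta>1$ and $s\in(0,1]$, and suppose that $\sigma_K(TU)\ge s$ with probability at least $1-1/(2\beta)$. Then, with probability at least $1-1/\beta$,
\[
\|\hat\Xe-\Xe\|_\F\le\frac8s\,\sigma_{K+1}(M)\,R\sqrt{\beta KR}.
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sigma_{K+1}(M)$, $M_K=UU^\top M$ and $E=M-M_K$. We have $\Eb\|TE\|_\F^2=\|E\|_\F^2\le R\sigma^2$. With probability at least $1-1/\beta$, therefore, both $\|TE\|\le\sqrt{2\beta R}\,\sigma$ and $\sigma_K(TU)\ge s$ hold. Assume this event.

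Let $W=I^{(R)}-I^{(R)}_{:j}P$, so that $\Xe-\hat\Xe=MW\mathbf 1$. After a permutation, the nonzero columns of $W$ consist of an identity block and a $K\times(R-K)$ block with entries bounded by $2$. Hence $\|W\|\le\rho$. Fact~\ref{fact:id} also gives $\|YW\|\le\rho\,\sigma_{K+1}(Y)\le\rho\|TE\|$. It follows that
\[
s\|M_KW\|\le\|TM_KW\|\le\|YW\|+\|TEW\|\le2\rho\|TE\|.
\]
Therefore,
\[
\|MW\mathbf 1\|\le\sqrt R\,\big(\|EW\|+\|M_KW\|\big)\le\sqrt R\,\rho\,\sigma\big(1+2\sqrt{2\beta R}/s\big).
\]
The claim follows from $\rho\le2\sqrt{KR}$.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:upper} and \ref{prop:cond}]
Take $C\ge7000/p_0$. By Lemmas~\ref{lem:base2} and \ref{lem:inject}, any fixed $U$ with $K$ orthonormal columns satisfies
\[
\sigma_K(TU)\ge\tfrac18\sqrt{p_0\,\varphi(L)/L}\;2^{-N/2}
\]
with probability at least $1-1/(2\beta)$. Proposition~\ref{prop:upper} now follows from Lemma~\ref{lem:error}. For Proposition~\ref{prop:cond}, note that $\Eb\|TU\|_\F^2=K$. So $\sigma_1(TU)\le\sqrt{2\beta K}$ with probability at least $1-1/(2\beta)$.
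\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{sec:pf-exact}

The determinant in part (i) is a relative of the folded Wronskian used by \citet{gk}.

\begin{proof}[Proof of part (i)]
Let $u_1,\dots,u_K$ be a basis of the range of $M$, and condition on the signs. In the variables $w=(w_{n,i})$, define
\[
\Delta(w)=\det\Big[u_k\big((s_n(i)\,w_{n,i}^{\,\omega})_{n,i}\big)\Big]_{\omega,k\in[K]}.
\]
This polynomial has total degree at most $N(K^2+K)/2$.

We claim that $\Delta\ne0$. Choose real numbers $g_{n,i}$ such that the $\tilde I$ sums $\sum_ng_{n,i_n}$ are distinct. The entire functions
\[
f_k(t)=u_k\big((s_n(i)\,e^{tg_{n,i}})_{n,i}\big)
\]
are then linearly independent. A change of basis multiplies $\Delta$ by a nonzero constant, so we may assume that $f_k(t)=t^{d_k}(1+O(t))$ as $t\to0$, with $d_1<\dots<d_K$. Then
\[
\Delta\big((e^{tg_{n,i}})_{n,i}\big)=\det[f_k(\omega t)]=t^{d_1+\dots+d_K}\big(\det[\omega^{d_k}]+O(t)\big).
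\]
The last determinant is nonzero, because a nonzero real polynomial with at most $K$ terms has fewer than $K$ positive roots. This proves the claim.

Now put $w_{n,i}=\zeta^{h_n(i)}$. These values are independent and uniform on a set of size $L$. By the Schwartz--Zippel lemma, $\Delta(w)\ne0$ with probability at least $1-N(K^2+K)/(2L)$. In that case, \eqref{eq:dft} shows that $T$ is injective on the range of $M$. Since $\sigma_{K+1}(Y)=0$, Fact~\ref{fact:id} gives $T(M_{:j}P-M)=0$. Hence $M_{:j}P=M$ and $\hat\Xe=\Xe$.
\end{proof}

\begin{proof}[Proof of part (ii)]
We give two distributions on inputs, both with all $I_n=2K$. For each one, we describe an event for $T$ on which the inputs split into equally likely pairs. The two inputs in a pair have the same sketch, and no $w$ is exact for both. Given such a $T$, every rule fails with probability at least $1/2$.

\emph{First distribution.} Let $x_k$ be the outer product of $N$ copies of $(e_{2k-1}+e_{2k})/\sqrt2$, where $e_i$ is the $i$th coordinate vector. Let
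\[
M=[\,x_1,\dots,x_K,\;c_1x_1,\dots,c_Kx_K\,],
\]
with $c$ uniform on $\{1,2\}^K$. Exactness means that $w_k+c_kw_{K+k}=1+c_k$ for all $k$. Each of the $K$ pairs $(w_k,w_{K+k})$ must then contain a nonzero entry, and so it contains exactly one.

If $Tx_k=0$, then switching $c_k$ leaves the sketch unchanged. Exactness for both values of $c_k$ would force $w_k=w_{K+k}=1$, which is impossible. We have $Tx_k=0$ whenever, in some mode, the indices $2k-1$ and $2k$ have equal hashes and opposite signs. These are $NK$ independent events, each of probability $1/(2L)$. One of them occurs with probability at least $1-e^{-NK/(2L)}$.

\emph{Second distribution.} Let $x_k$ be the coordinate tensor with index $(k,1,\dots,1)$. Let
\[
M=[\,x_1,2x_2,\dots,Kx_K,\;x_{\pi(1)},2x_{\pi(2)},\dots,Kx_{\pi(K)}\,],
\]
with $\pi$ a uniform permutation of $[K]$. With $u=\mathbf 1-w$, exactness means that $ku_k+iu_{K+i}=0$ whenever $\pi(i)=k$. As before, exactly one of $w_k$ and $w_{K+i}$ is then nonzero, so exactly one of $u_k$ and $u_{K+i}$ equals $1$.

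Suppose that $Tx_k=Tx_l$ with $k\ne l$, and let $\pi(i)=k$ and $\pi(i')=l$. Exchanging these two values of $\pi$ leaves the sketch unchanged. Exactness for both permutations would give
\[
ku_k=lu_l=-iu_{K+i}=-i'u_{K+i'}.
\]
Two of these four entries of $u$ equal $1$. This is impossible, since $k$, $l$, $-i$ and $-i'$ are distinct. The pairs $(h_1(k),s_1(k))$ are independent and uniform on $2L$ values. So $Tx_k=Tx_l$ for some $k\ne l$ with probability at least $1-e^{-K(K-1)/(4L)}$.

Finally, $\max(NK/2,\,K(K-1)/4)\ge K(K+N-1)/6$. The stated bound thus holds on average over one of the two distributions, and hence for some fixed input.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trade} and Corollary~\ref{cor}}\label{sec:pf-trade}

We first verify the properties of $\Phi$. By Jensen's inequality, $m(\theta)^{1/\theta}$ is nondecreasing. Its limit at $0$ is $1/2$, so $\Phi(0)=\frac12\log2$. Taking $\theta=1$ in \eqref{eq:Phi} shows that $\Phi\ge0$. As a finite-valued supremum of nonincreasing affine functions on $[0,\infty)$, the function $\Phi$ is nonincreasing, convex and continuous. The functions $\log m_2$ and $\log m_\infty$ are convex and vanish at $\theta=1$, where their derivatives are $1-\log2$ and $1-\gamma$. Hence $\Phi(\tau)=0$ if and only if $\tau\ge\max(1-\log2,1-\gamma)=1-\gamma$.

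The next lemma takes the place of Lemma~\ref{lem:base2}. It uses the classical exponential change of measure (see, e.g., \citealp{sgb}), with the parameter chosen anew in each mode.

\begin{lemma}\label{lem:tilt}
There is an absolute constant $C_1$ such that, for every $\tau\ge0$, the pair
\[
t=e^{(2\Phi(\tau)-\tau)N},\qquad p=e^{-\tau N-C_1\sqrt N}
\]
is admissible.
\end{lemma}

\begin{proof}
Let $(r_n)$ be a Steinhaus sequence. For $\theta\in[0,1]$, put
\[
X_n=2\Phi(\tau)-\tau+\log r_n^2,\qquad Z_n(\theta)=\Eb[e^{\theta X_n}\mid\Fc_{n-1}].
\]
Lemma~\ref{lem:stein}(iii) and \eqref{eq:Phi} give $Z_n(\theta)\ge e^{-\tau}$ on $[0,1]$. Let $\theta_n$ be the smallest minimizer of $Z_n$ on $[0,1]$. It is $\Fc_{n-1}$-measurable. Let $\Pb'$ be the probability measure with density $\prod_ne^{\theta_nX_n}/Z_n(\theta_n)$, and let $\Eb'$ be its expectation.

Under $\Pb'$, the conditional mean of $X_n$ is $e_n=Z_n'(\theta_n)/Z_n(\theta_n)$, with one-sided derivatives at the endpoints. It is nonnegative if $\theta_n=0$, nonpositive if $\theta_n=1$, and zero otherwise. In all cases,
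\begin{equation}\label{eq:signs}
\theta_ne_n\le0\le(1-\theta_n)e_n.
\end{equation}
The conditional variance of $X_n$ under $\Pb'$ is at most
\[
\frac{\Eb[r_n^{2\theta_n}\log^2r_n^2\mid\Fc_{n-1}]}{\Eb[r_n^{2\theta_n}\mid\Fc_{n-1}]}\le2\,\Eb[(1+r_n^2)\log^2r_n^2\mid\Fc_{n-1}]\le V,
\]
where $V$ is an absolute constant. Here we used Lemma~\ref{lem:stein}, together with Jensen's inequality for the denominator and the Cauchy--Schwarz inequality for the last step.

The sums $S_1=\sum_n\theta_n(X_n-e_n)$ and $S_2=\sum_n(1-\theta_n)(X_n-e_n)$ consist of martingale differences under $\Pb'$. So $\Eb'|S_1|$ and $\Eb'|S_2|$ are at most $\sqrt{VN}$. By \eqref{eq:signs} and Jensen's inequality,
\begin{align*}
\Eb\min\big(1,e^{\sum_nX_n}\big)
&=\Eb'\Big[\prod_nZ_n(\theta_n)\cdot\min\big(e^{-\sum_n\theta_nX_n},\,e^{\sum_n(1-\theta_n)X_n}\big)\Big]\\
&\ge e^{-\tau N}\,\Eb'e^{-|S_1|-|S_2|}\ge e^{-\tau N-2\sqrt{VN}}.
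\end{align*}
Since $e^{\sum_nX_n}=t\prod_nr_n^2$, the claim holds with $C_1=2\sqrt V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trade}]
For (i), take $(t,p)$ from Lemma~\ref{lem:tilt}. If $C$ is large enough, then $7000Ne^{C_1\sqrt N}\le e^{C\sqrt N}$ for all $N$, so Lemma~\ref{lem:inject} applies. It gives the hypothesis of Lemma~\ref{lem:error} with
\[
s=\tfrac18\sqrt{\varphi(L)/L}\;e^{-\Phi(\tau)N-C_1\sqrt N/2},
\]
and the bound follows.

For (ii), Lemma~\ref{lem:moment} provides an $I\ge2$ with $\Eb\|Tx_I\|^{2\theta}\le2L^{1-\theta}m(\theta)^N$. By Markov's inequality, Lemma~\ref{lem:trap} applies with $\varepsilon=(2L^{1-\theta}m(\theta)^N/\eta)^{1/(2\theta)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The quantities $K$, $R$, $\log L$ and $L/\varphi(L)$ are all $e^{o(N)}$. If $\tau=0$, Proposition~\ref{prop:upper} gives $\limsup N^{-1}\log\mathcal E\le\Phi(0)$. If $\tau>0$, Proposition~\ref{prop:trade}(i) applies with any fixed $\tau'\in[0,\tau)$ once $N$ is large. It gives $\limsup N^{-1}\log\mathcal E\le\Phi(\tau')$, and we let $\tau'\to\tau$.

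For the lower bound, fix $\theta\in(0,1]$ and apply Proposition~\ref{prop:trade}(ii) with $\eta=1/4$. We have $K\le2^{N-1}$ for large $N$, and \eqref{eq:cond} implies $K^2/(2L)\le1/4$. The error bound there thus holds with probability at least $1/2$, so
\[
\liminf_{N\to\infty}\frac1N\log\mathcal E\ge\frac{-\log m(\theta)-(1-\theta)\tau}{2\theta}.
\]
Taking the supremum over $\theta$ completes the proof.
\end{proof}

\section{Conclusion}

We have shown that the tensor ID algorithm of \citet{malik} has a worst-case guarantee with a sketch dimension of order $NK^2$, up to logarithmic factors. Its error factor is then at most $2^{N/2}$ times a polynomial in $R$, and an explicit example shows that no subexponential sketch dimension gives a smaller base. For exponential sketch dimensions and a subexponential number of terms, we found the exact error exponent $\Phi$. We have not optimized the polynomial factors in the error. It also remains open whether the smallest sketch dimension that gives a finite error factor is closer to $K^2+NK$ or to $NK^2$.

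\end{document}
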